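# Products that do not appear in the objective can make cutting planes exponentially stronger for quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The sparse formulation of a nonconvex quadratic program with box constraints (BoxQP) linearizes only the products that occur in the objective. After one round of Chvátal–Gomory cuts it is known to give the same bound as the dense formulation, which linearizes all products. We show that this equivalence fails at the second round, by an exponential margin. We construct instances with $O(n)$ nonzeros whose optimal value is certified by $O(n)$ additional products and $O(n)$ 0-½ cuts of rank at most two. In the sparse formulation, any proof that uses split cuts and variable branching needs size $2^{n^{\Omega(1)}}$ to improve at all on the first round. A separation in rank holds for random instances of density $n^{\delta-1}$, when $\delta>0$ is small in terms of $\epsilon$. With high probability, linearly many additional products and cuts of constant rank close a fraction $1-\epsilon$ of the McCormick gap, while $n^{1-\epsilon}$ rounds of all split cuts in the sparse formulation close at most a fraction $\epsilon$. We also show that $\mathrm{poly}(n/\epsilon)$ 0-½ cuts in the dense formulation reach the combined semidefinite and McCormick bound of every instance, up to $\epsilon$ times the $\ell_1$ norm of the data. This last result uses copies of the variables if the objective has positive diagonal terms.

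**Keywords** Nonconvex quadratic programming · Boolean Quadric Polytope · Chvátal–Gomory cuts · Split cuts

**Mathematics Subject Classification** 90C20 · 90C26 · 90C57 · 03F20

## 1 Introduction and preliminaries

Given a symmetric matrix $Q\in\mathbb R^{n\times n}$ and a vector $c\in\mathbb R^n$, we study lower bounds for

$$\text{BoxQP:}\qquad z_{\rm BOXQP}:=\min\Big\{\tfrac12x^TQx+c^Tx \;\Big|\; x\in[0,1]^n\Big\}.$$

Bonami, Günlük and Linderoth [4] showed that general purpose integer programming cuts are very effective for this continuous problem. Their solver has no variable for the product $x_ix_j$ when $Q_{ij}=0$, and they proved that this does not weaken the first Chvátal–Gomory closure. We ask what is lost in later rounds, and whether such cuts can match the bounds of semidefinite programming (SDP).

### 1.1 Sparse and dense formulations

Let $N=\{1,\dots,n\}$, let $E^+$ be the set of all pairs of distinct elements of $N$, and let $E=\{\{i,j\}\in E^+\mid Q_{ij}\ne0\}$. For $E\subseteq E'\subseteq E^+$, let $P(E')$ be the set of points $y=(x,X)$ that satisfy $0\le x\le 1$ and the McCormick inequalities

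$$X_{ij}\ge0,\quad x_i-X_{ij}\ge0,\quad x_j-X_{ij}\ge0,\quad 1-x_i-x_j+X_{ij}\ge0\qquad\forall\{i,j\}\in E'.$$

We call $P(E)$ the *sparse* formulation and $P(E^+)$ the *dense* formulation. The *bound* given by a subset of $P(E')$ is the minimum over that subset of

$$\sum_{\{i,j\}\in E}Q_{ij}X_{ij}+\frac12\sum_{i\in N}Q_{ii}Y_i+c^Tx,\tag{1}$$

where $\max\{0,2x_i-1\}\le Y_i\le x_i$. The products in $E'\setminus E$ have zero cost, and every $P(E')$ gives the same McCormick bound $z_{\mathcal M}$. As in [4], a bound $z$ *closes* the fraction $(z-z_{\mathcal M})/(z_{\rm BOXQP}-z_{\mathcal M})$ of the gap.

The integer hull of $P(E')$ is the Boolean Quadric Polytope [20]. Its valid inequalities are also valid for BoxQP [6], because a multilinear function attains its minimum over the box at a vertex.

Let $W$ be the symmetric matrix with $W_{00}=1$, $W_{0i}=x_i$, $W_{ii}=Y_i$ and $W_{ij}=X_{ij}$. Adding $W\succeq0$ to the dense formulation gives the bound $z_{\mathcal S+\mathcal M}$, the strongest SDP bound tested in [4]. We write $\|(Q,c)\|_1$ for the sum of the absolute values of the data.

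### 1.2 Cutting planes

We write inequalities as $F\ge0$ with $F$ affine, and call $F$ a *row*. An affine function is *integral* if its coefficients and constant term are integers. For a quadratic polynomial $f$, let $[f]$ be the affine function obtained by replacing $x_i^2$ with $x_i$ and $x_ix_j$ with $X_{ij}$.

A *Chvátal–Gomory (CG) cut* rounds down the constant term of a nonnegative combination of rows whose variable coefficients are integers. It is a *0-½ cut* if all multipliers are $0$ or $\frac12$. The rows of $P(E')$ have rank 0, and a cut derived from rows of rank less than $k$ has rank at most $k$. The triangle inequalities

$$[x_i+x_jx_k-x_ix_j-x_ix_k]\ge0,\qquad[1-x_i-x_j-x_k+x_ix_j+x_ix_k+x_jx_k]\ge0$$

are 0-½ cuts of rank one. They describe the first CG closure of $P(E^+)$ [5], whose projection is the first CG closure of $P(E)$ [4, Sect. 3.4].

A *split cut* for a convex set $K$ is an inequality that is valid for both $K\cap\{D\le0\}$ and $K\cap\{D\ge1\}$, for some integral affine $D$. This class contains CG, Gomory mixed integer and lift-and-project cuts. Adding all split cuts gives the split closure of $K$, and $\mathrm{SC}^k(K)$ denotes its $k$-th iterate.

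A *branch-and-cut proof* is a binary tree in which each inner node branches on a coordinate of $y$ being $0$ or $1$. At every node, any sequence of split cuts may be added. Each cut refers to the polytope defined by the formulation and by the branching equations and earlier cuts on the path from the root. The tree proves the bound $z$ if the polytope at every leaf is empty or gives a bound of at least $z$. Its *size* is the number of nodes and cuts. Coefficients and rank are unrestricted.

### 1.3 Earlier work

Bodur, Dash and Günlük [3] showed that split cuts can be stronger in an extended formulation. Dey et al. [11] apply CG rounding to eigenvector inequalities, and Günlük et al. [15] recover SDP bounds with inequalities supported on the products present in the problem. These two papers start from the semidefinite constraint, whereas we ask what can be derived from the McCormick inequalities alone.

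Pudlák [21] proved exponential lower bounds for cutting plane proofs, and Dash [10] extended them to split cuts. Our size bound uses the lifting theorem of Garg et al. [12]. The idea of applying it to a formula with a linear refutation comes from Göös et al. [13], who separated Nullstellensatz proofs from cutting planes in this way.

For max-cut on random graphs of constant degree, rank lower bounds are known for the Lovász–Schrijver [22], Sherali–Adams [8] and CG [23] hierarchies. For degree $n^\delta$, in contrast, O'Donnell and Schramm [19] proved that a constant level of the Sherali–Adams hierarchy is nearly tight. We work in this second regime. We show that a linear program of linear size already suffices there, while the sparse split hierarchy still fails.

### 1.4 Our contribution

In Sect. 2 we show that polynomially many 0-½ cuts in the dense formulation approximate $z_{\mathcal S+\mathcal M}$ on every instance. Positive diagonal terms are handled by copying variables.

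In Sect. 3 we prove the exponential separation. Linearly many zero-cost products and cuts of rank two close all of the gap left by the first closure, and no sparse branch-and-cut proof of size below $2^{n^\gamma}$ closes any of it, for a constant $\gamma>0$. By [4], two is the smallest rank at which this can happen.

In Sect. 4 we consider random instances of density $n^{\delta-1}$. For every fixed $\delta\in(0,1)$, enlarging the sparse formulation by a constant factor lets cuts of constant rank close nearly all of the gap. Without the enlargement, polynomially many rounds of split cuts leave a constant fraction open, and this fraction tends to one as $\delta\to0$.

## 2 0-½ cuts and the SDP bound

In this section we derive the inequalities $[u^2]\ge0$ by 0-½ cuts. Given a system of integral rows, call an affine function *available* if it is a nonnegative integer combination of the rows and the constant 1.

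**Lemma 1** *If $F$ is integral and $2F+1$ is available, then one 0-½ cut makes $F$ available.*

*Proof* Write $2F+1=n_0+\sum_in_iF_i$. The sum of the rows with odd $n_i$ has even variable coefficients, so it equals $2F'+\iota$ with $F'$ integral and $\iota\in\{0,1\}$. Then $F'\ge0$ is a 0-½ cut, and

$$F-F'-\sum_i\lfloor n_i/2\rfloor F_i=(n_0+\iota-1)/2.$$

This constant is an integer and is at least $-\frac12$, so it is nonnegative. □

The next step is a 0-½ version of a standard way to remove a case distinction from a cutting plane proof, cf. [9].

**Lemma 2** *Let $F$ be integral and let $M$ be a power of two. If $F+Mx_k$ and $F+M(1-x_k)$ are available, then $M(2\log_2M+1)$ 0-½ cuts make $F$ available.*

*Proof* The function $F+M$ is available. Suppose that $F+g$ is available for an integer $g\ge1$, and let $F'=F+g-1$. Then $F'+Mx_k$ is available, and

$$(F+g)+(F'+2^jx_k)=2(F'+2^{j-1}x_k)+1.$$

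By Lemma 1, $\log_2M$ cuts make $F'+x_k$ available. The same holds for $F'+1-x_k$. These two functions add up to $2F'+1$, so one more cut gives $F'$. Repeat this for $g=M,\dots,1$. □

The induction on partial sums in the next proof was used for Lovász–Schrijver proofs in [14].

**Lemma 3** *Let $u=a_0+\sum_{i=1}^ka_ix_i$ be integral with $\|a\|_1\le B$. Then $[u^2]\ge0$ follows from $O(B^5)$ 0-½ cuts that involve only the variables of $u$ and their products.*

*Proof* We may assume that $a_1,\dots,a_k$ are nonzero. With $u'=u-a_kx_k$, we have

$$[u^2]=[u'^2]+2a_k\sum_{1\le i<k}a_iX_{ik}+(2a_0a_k+a_k^2)x_k,$$

$$[u^2]=[(u'+a_k)^2]-2a_k\sum_{1\le i<k}a_i(x_i-X_{ik})-(2a_0a_k+a_k^2)(1-x_k).$$

The McCormick rows state that $0\le X_{ik}\le x_k$ and $0\le x_i-X_{ik}\le1-x_k$. Let $M$ be a power of two between $2B^2$ and $4B^2$. If $[u'^2]$ and $[(u'+a_k)^2]$ are available, then so are $[u^2]+Mx_k$ and $[u^2]+M(1-x_k)$, and Lemma 2 applies.

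Both $u'$ and $u'+a_k$ have norm at most $B$. The recursion ends at squares of integers. On the way it meets only functions $b+\sum_{i\le j}a_ix_i$ with $|b|\le B$ and $j\le B$. There are $O(B^2)$ of these, and each costs $O(B^3)$ cuts. □

Cuts for the Boolean Quadric Polytope do not involve the variables $Y_i$. To reach them, consider the dense formulation on $N\times\{1,\dots,r\}$, which has $r$ copies of each variable. We *fold* an inequality by substituting $x_i$ for each copy of $x_i$, $Y_i$ for the product of two different copies of $x_i$, and $X_{ij}$ for the product of a copy of $x_i$ and a copy of $x_j$. A folded cut is valid for BoxQP, since it is the restriction of a valid inequality to points whose copies agree.

**Theorem 1** *For every instance and every $\epsilon\in(0,1)$, there are $r=O(n/\epsilon)$ and a sequence of $\mathrm{poly}(n/\epsilon)$ 0-½ cuts for the dense formulation with $r$ copies whose folded versions, added to the dense formulation, give a bound of at least*

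$$z_{\mathcal S+\mathcal M}-\epsilon\|(Q,c)\|_1.$$

*If $Q_{ii}\le0$ for all $i$, then no copies are needed.*

*Proof* The moment matrix $W^\circ$ of the uniform distribution on the box is strictly feasible for the SDP. By conic duality, there are weights $\mu_0,\dots,\mu_n\ge0$ and vectors $g^0,\dots,g^n$ with $\|g^\ell\|_1=1$ such that the objective (1) is at least

$$z_{\mathcal S+\mathcal M}+\sum_\ell\mu_\ell\,(g^\ell)^TWg^\ell\tag{2}$$

at every point of the dense formulation. For every $g$,

$$g^TW^\circ g=\Big(g_0+\frac12\sum_{i\in N} g_i\Big)^2+\frac1{12}\sum_{i\in N} g_i^2\ \ge\ \frac{\|g\|_1^2}{49n}.$$

Evaluating (2) at $W^\circ$ therefore gives $\sum_\ell\mu_\ell\le49n\|(Q,c)\|_1$.

Let $r=\lceil98n/\epsilon\rceil$ and $K=2(n+1)r$. For each $g=g^\ell$, round $Kg$ toward zero to an integer vector $a$. Apply Lemma 3 to the function with constant term $ra_0$ and coefficient $a_i$ on every copy of $x_i$. Its norm is at most $rK$, and the resulting inequality folds to

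$$r^2\,a^TWa+r\sum_{i\in N}a_i^2(x_i-Y_i)\ge0.\tag{3}$$

Hence $a^TWa\ge-K^2/r$. The entries of $W$ lie in $[0,1]$ and $\|g-a/K\|_1\le(n+1)/K$, so

$$g^TWg\ge-\frac1r-\frac{2(n+1)}K=-\frac2r.$$

Substituting in (2) proves the first claim.

If the diagonal of $Q$ is nonpositive, use the same $K$ and a single copy. The cuts do not involve $Y$, so some optimal solution has $Y=x$. At that solution (3) gives $a^TWa\ge0$, and the same estimate applies. □

## 3 An exponential separation at rank two

In this section we construct the separating instances. They rest on the observation that two rounds of cuts can multiply a short equation by a variable.

**Lemma 4** *Let $u,v,w,g$ be distinct variables and let $d=w-u-v$. Then $[d^2]\ge|[dg]|$ follows from nine 0-½ cuts of rank at most two on these variables and their products. The inequality $[d^2]\ge0$ follows from one triangle inequality.*

*Proof* Let $A=[uv]+[u(1-w)]+[v(1-w)]$, a sum of three McCormick rows. Let $T=[w+uv-uw-vw]$, a triangle row. Then $[d^2]=A+T$ and $d=T-A$. The triangle rows

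$$[g+uv-ug-vg],\qquad[u+wg-ug-uw],\qquad[v+wg-vg-vw]$$

add up to $g+A+2[dg]$. Adding the three rows of $A$ and the row $1-g$ gives $2(A+[dg])+1$. So $A+[dg]\ge0$ is a 0-½ cut of rank at most two.

Replacing $g$ with $1-g$ maps triangle rows to triangle rows and gives the cut $A+d-[dg]=T-[dg]\ge0$. Thus $-A\le[dg]\le T$, and the claim follows from $A,T\ge0$. □

### 3.1 The instances

There is a constant $c_0>0$ such that, for all large $h$, some 7-regular bipartite graph with $h+1$ nodes on each side has the following property: every set $S$ of at most $c_0h$ left nodes has at least $5|S|$ neighbors [16, Sect. 4.6]. At least $3|S|$ of these are adjacent to exactly one node of $S$.

Delete one right node. Call the left nodes *pigeons* and the remaining right nodes *holes*. Let $I$ be the edge set and let $I_v$ be the set of edges at $v$. Put $\sigma_v=1$ for pigeons and $\sigma_v=-1$ for holes. A pattern $\tau\in\{0,1\}^{I_v}$ with $|\tau|$ ones is *bad* if $\sigma_v(|\tau|-1)<0$. A bad pattern thus leaves a pigeon unplaced or puts two pigeons in a hole.

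Let $m=|I|^\Delta$, where $\Delta$ is the constant in Theorem 2 below, and let $J_v=\{1,\dots,m\}^{I_v}$. The variables form two sides:

- side A has $t_A$, $a_{i\ell}$ and $\alpha_{vj}$;
- side B has $t_B$, $b_{i\ell}$ and $\beta_{vj\tau}$.

Here $i\in I$, $1\le\ell\le m$, $v$ is a pigeon or a hole, $j\in J_v$ and $\tau\in\{0,1\}^{I_v}$. We consider the following equations, and assign to each a *partner* variable on the other side.

| Equation | For all | Partner |
|---|---|---|
| $t_A=\sum_j\alpha_{vj}$ | $v$ | $t_B$ |
| $a_{i\ell}=\sum_{j:\,j_i=\ell}\alpha_{vj}$ | $v,\ i\in I_v,\ \ell$ | $b_{i\ell}$ |
| $t_B=\sum_\tau\beta_{vj\tau}$ | $v,\ j$ | $\alpha_{vj}$ |
| $b_{ij_i}=\sum_{\tau:\,\tau_i=1}\beta_{vj\tau}$ | $v,\ j,\ i\in I_v$ | $\alpha_{vj}$ |

Using new variables for partial sums, break each equation into a chain of equations of the form $w-u-v=0$. The new variables belong to the side of their equation, and each short equation inherits its partner. Write the short equations as $d_1=0,\dots,d_\nu=0$, with partners $g_1,\dots,g_\nu$.

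The instance has zero diagonal, and its linearized objective is

$$q=\sum_{k=1}^\nu[d_k^2]+6\sum_{v,\,j,\,\tau\text{ bad}}[\alpha_{vj}\beta_{vj\tau}]-[t_At_B].\tag{4}$$

No product occurs in (4) with both signs, so all of these products belong to $E$. The number $n$ of variables is polynomial in $h$. Each $\alpha$ or $\beta$ variable occurs in at most eight equations of the table, so $\nu=O(n)$ and $\|(Q,c)\|_1=O(n)$.

**Lemma 5** *Suppose that $E'$ contains $E$ and the products occurring in $d_1g_1,\dots,d_\nu g_\nu$. Then every point of $P(E')$ satisfies $q\ge\sum_k\big([d_k^2]-|[d_kg_k]|\big)$.*

*Proof* Write $\equiv$ for equality of polynomials up to a sum of terms $\pm d_kg_k$. For each $v$, the equations of side B and then those of side A give

$$\sum_{j,\tau}|\tau|\,\alpha_{vj}\beta_{vj\tau}\equiv\sum_{i\in I_v}\sum_j\alpha_{vj}b_{ij_i}\equiv\sum_{i\in I_v}\sum_\ell a_{i\ell}b_{i\ell},$$

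$$\sum_{j,\tau}\alpha_{vj}\beta_{vj\tau}\equiv\sum_j\alpha_{vj}t_B\equiv t_At_B.$$

Each $i\in I$ joins a pigeon to a hole, and $\sum_v\sigma_v=1$. Therefore

$$\sum_{v,j,\tau}\sigma_v(|\tau|-1)\,\alpha_{vj}\beta_{vj\tau}\equiv-t_At_B,$$

where every $d_kg_k$ has been used exactly once. Linearize this identity. The coefficients on the left are at least $-6$ for bad patterns and are nonnegative otherwise. Hence the last two terms of (4) add up to at least $-\sum_k|[d_kg_k]|$. □

### 3.2 Branch-and-cut in the sparse formulation

Let $\Phi$ be an unsatisfiable set of clauses on Boolean variables indexed by $I$. An *input* consists of pointers $\xi\in\{1,\dots,m\}^I$ and a table $\zeta\in\{0,1\}^{I\times\{1,\dots,m\}}$. It encodes the assignment $(\zeta_{i\xi_i})_{i\in I}$. A set of inputs is *triangular* if it has the form $\{(\xi,\zeta)\mid f(\xi)<f'(\zeta)\}$ for real functions $f$ and $f'$.

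A *protocol* for $\Phi$ is a rooted acyclic digraph of out-degree at most two, with a triangular set at each node, that has three properties:

- the set at the root contains all inputs;
- the set at an inner node is contained in the union of the sets at its successors;
- each sink names a clause that is falsified by all inputs in its set.

**Theorem 2** (Garg, Göös, Kamath and Sokolov [12]) *For a sufficiently large constant $\Delta$ and $m=|I|^\Delta$, every protocol for $\Phi$ has $|I|^{\Omega(w)}$ nodes, where $w$ is the least width of a resolution refutation of $\Phi$.*

We take $\Phi$ to be the pigeonhole formula of our graph. It has the clause $\bigvee_{i\in I_v}z_i$ for each pigeon $v$, and the clause $\bar z_i\vee\bar z_{i'}$ for each two edges at a common hole. Ben-Sasson and Wigderson [1] proved that $w\ge re/2$ if every set $S$ of at most $r$ pigeons has at least $e|S|$ holes with exactly one neighbor in $S$. Our graph satisfies this with $r=\lfloor c_0h\rfloor$ and $e=2$. Every protocol for $\Phi$ thus has $2^{\Omega(h)}$ nodes.

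**Lemma 6** *A branch-and-cut proof of size $S$ in the sparse formulation that proves a bound $z>-1$ for (4) yields a protocol for $\Phi$ with $O(S(S+n))$ nodes.*

*Proof* We associate a 0-1 vector $y(\xi,\zeta)$ with each input. Put $t_A=t_B=1$ and $b=\zeta$. Let $a_{i\ell}$, $\alpha_{vj}$ and $\beta_{vj\tau}$ indicate, respectively, that $\xi_i=\ell$, that $\xi$ agrees with $j$ on $I_v$, and that $(\zeta_{ij_i})_{i\in I_v}=\tau$. Give the partial sums their values, so that all $d_k$ vanish. Give the products within a side their true values, put $[t_At_B]=1$, and put $[\alpha_{vj}\beta_{vj\tau}]=0$ for all bad $\tau$.

This specifies every coordinate of the sparse formulation, and each coordinate depends on $\xi$ alone or on $\zeta$ alone. At this vector $q=-1$. The only rows of $P(E)$ that it can violate are

$$1-\alpha_{vj}-\beta_{vj\tau}+[\alpha_{vj}\beta_{vj\tau}]\ge0,\qquad\tau\text{ bad}.$$

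Such a violation means that the encoded assignment equals $\tau$ on $I_v$. It therefore identifies a falsified clause.

For a node $\rho$ of the tree, let $R_\rho$ be the set of inputs whose vector satisfies the branching equations at $\rho$. This is a Cartesian product of a set of pointers and a set of tables. For an affine function $F$, let $V(\rho,F)$ consist of the inputs in $R_\rho$ with $F(y(\xi,\zeta))<0$. Both sets are triangular. Indeed, $F(y(\xi,\zeta))=f(\xi)-f'(\zeta)$ for suitable $f$ and $f'$, and we can make $f$ very large on the excluded pointers and $f'$ very small on the excluded tables.

Suppose that $F\ge0$ is valid for the current polytope at $\rho$. By Farkas' lemma, $F$ is a nonnegative combination of the current rows and the constant 1, plus a combination of the branching equations. This also holds if the polytope is empty, since $P(E)$ is bounded. Using partial sums, we can thus connect $V(\rho,F)$ through $O(S+n)$ protocol nodes to the sets $V(\rho',F')$, where $F'$ is a current row and $\rho'$ is the tree node at which it was introduced.

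Next let $F\ge0$ be a split cut added at $\rho$, with disjunction $D\le0$ or $D\ge1$. Applying Farkas' lemma to both sides gives $\lambda,\lambda'\ge0$ such that $F+\lambda D\ge0$ and $F+\lambda'(1-D)\ge0$ are valid before the cut is added. Since $D(y(\xi,\zeta))$ is an integer,

$$V(\rho,F)\subseteq V(\rho,F+\lambda D)\cup V(\rho,F+\lambda'(1-D)).$$

The protocol follows the sets $R_\rho$ down the tree. At a leaf we have $R_\rho=V(\rho,q-z)$, and $q-z\ge0$ is valid there. From the leaf, the two steps above lead to earlier and earlier rows, and end at rows of $P(E)$. These are the sinks. Each leaf and each cut contributes $O(S+n)$ nodes. □

**Theorem 3** *There are a constant $\gamma>0$ and an infinite family of BoxQP instances with integer data, zero diagonal, $\|(Q,c)\|_1=O(n)$ and $z_{\rm BOXQP}=0$ that have the following properties.*

*(a) The first CG closure gives the bound $-1$ in both the sparse and the dense formulation.*

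*(b) After $O(n)$ products are added to the sparse formulation, $O(n)$ 0-½ cuts of rank at most two give the bound $0$.*

*(c) Every branch-and-cut proof in the sparse formulation of a bound greater than $-1$ has size at least $2^{n^\gamma}$.*

*Proof* Take the instances (4) with $h$ large. The objective vanishes at $x=0$, so Lemmas 4 and 5 prove (b) and $z_{\rm BOXQP}=0$. Part (c) follows from Lemma 6 and the lower bound on protocols, since $n$ is polynomial in $h$.

By Lemma 4, the first closure of $P(E)$ satisfies $[d_k^2]\ge0$ and hence $q\ge-1$. By linear programming duality, its bound is certified by $O(n)$ cuts, so (c) shows that the bound equals $-1$. The dense closure gives the same value by [4]. □

It also follows that Theorem 1 fails for the sparse formulation, even when the diagonal is zero. Multiply the first sum in (4) by $\nu$, which does not affect Lemma 6. At a feasible point of the SDP we may raise $Y$ to $x$, and then $W\succeq0$ gives $[d_kg_k]^2\le[d_k^2]$. By Lemma 5,

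$$z_{\mathcal S+\mathcal M}\ge\nu\min_{s\ge0}(\nu s^2-s)=-\tfrac14,$$

while exponentially many sparse cuts are needed to exceed $-1$.

## 4 Random instances

In this section we show that zero-cost products also matter for typical instances. Fix $\delta\in(0,1)$ and a symmetric distribution on a finite set of nonzero integers. Independently for all $i<j$, the entry $Q_{ij}$ is drawn from this distribution with probability $p=n^{\delta-1}$ and is zero otherwise. The numbers $Q_{ii}$ and $c_i$ are arbitrary, but bounded by a constant. *With high probability* means with probability tending to one as $n\to\infty$. Implicit constants may depend on all fixed parameters.

Let $d=n^\delta$ and $\omega=\sum_{\{i,j\}\in E}|Q_{ij}|$. With high probability, $\omega$ and $|E|$ are of order $nd$ and the graph $G=(N,E)$ has maximum degree at most $2d$. Put

$$s_i=2x_i-1,\qquad Z_{ij}=[s_is_j],\qquad\varphi=-\frac1\omega\sum_{\{i,j\}\in E}Q_{ij}Z_{ij}.$$

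Then $Z_{ii}=1$, and the McCormick inequalities imply $|Z_{ij}|\le1$. With $r_i=\sum_{j\ne i}Q_{ij}$, we have

$$\sum_{\{i,j\}\in E}Q_{ij}X_{ij}=-\frac\omega4\,\varphi+\sum_{i\in N}r_i\Big(\frac{x_i}2-\frac18\Big).$$

Since $\mathbb E|r_i|=O(\sqrt d)$, Markov's inequality shows that with high probability the objective (1) equals

$$-\frac\omega4\,\varphi+o(\omega)\tag{5}$$

uniformly on every formulation. The point with $x_i=\frac12$ and $Z_{ij}=-\operatorname{sgn}Q_{ij}$ has $\varphi=1$, so $z_{\mathcal M}=-\omega/4+o(\omega)$.

### 4.1 Closing the gap with additional products

We propagate correlations through stars, as in [19]. To keep the number of products linear, we choose the stars so that their leaves agree in more and more digits. This device is borrowed from the parity learning algorithm of Blum, Kalai and Wasserman [2].

**Theorem 4** *For all fixed $\delta\in(0,1)$ and $\epsilon>0$, with high probability there are a set $E'\supseteq E$ with $|E'|=O(|E|)$ and $O(|E|)$ 0-½ cuts for $P(E')$, all of rank $O(1)$, that close at least a fraction $1-\epsilon$ of the gap.*

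*Proof* Label the nodes by distinct strings of $J=\lceil2/\delta\rceil$ digits in base $B=\lceil n^{\delta/2}\rceil$. Let $\theta_0\le\frac12$ be the reciprocal of an integer. Put $\theta_{j+1}=\theta_j^2/2$ and $K=1/\theta_J$. Then $K\theta_j$ is an integer for all $j\le J$.

We construct *links* of levels $0,\dots,J$. A link of level $j$ consists of an ordered pair $(u,v)$ of nodes that agree in the first $j$ digits, together with a *support* of $2^j$ edges. We allow $u=v$. The *sign* $\sigma$ of the link is the product of $-\operatorname{sgn}Q_e$ over its support. At level 0, each edge $e$ gives $|Q_e|$ links between its ends, with support $\{e\}$. At every level, each edge will lie in the supports of $O(1)$ links.

To pass from level $j$ to level $j+1$, classify each link $(u,v)$ by $u$ and by digit $j+1$ of $v$. There are at most $nB$ classes. Within each class, greedily form groups of $K$ links with pairwise disjoint supports. A support meets only $O(1)$ others, so $O(1)$ links per class remain unused.

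A group $(u,v_1),\dots,(u,v_K)$ with signs $\sigma_1,\dots,\sigma_K$ produces the links $(v_a,v_b)$ for $a<b$. The support of $(v_a,v_b)$ is the union of the two supports, so its sign is $\sigma_a\sigma_b$. Each old link takes part in at most $K-1$ new ones, which preserves the bound on the number of supports containing an edge. By induction, every level has $\Theta(\omega)$ links, of which $O(nB)=o(\omega)$ remain unused.

For each group, add all products among $u,v_1,\dots,v_K$, and use Lemma 3 to derive

$$\Big[\Big(K\theta_js_u-\sum_{a=1}^K\sigma_as_{v_a}\Big)^2\Big]\ge0.\tag{6}$$

This takes $O(1)$ products and cuts per group. Different groups are treated independently, so the rank is $O(1)$.

Consider a point that satisfies all these cuts. Let $\varphi_j$ be the average of $\sigma Z_{uv}$ over the links of level $j$, so that $\varphi_0=\varphi$. Averaging (6) over the groups and dividing by $K^2$ gives

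$$\Big(1-\frac1K\Big)\varphi_{j+1}\ge2\theta_j\varphi_j-\theta_j^2-\frac1K-o(1).$$

Since $1/K\le\theta_j^2/2$ for $j<J$, the inequality $\varphi_0\ge\theta_0$ would imply $\varphi_j\ge\theta_j-o(1)$ for all $j\le J$.

At level $J$ the two nodes of each link coincide, so $\varphi_J$ is just the average of the signs. The links depend only on the absolute values of the entries of $Q$. Given these, each sign has mean zero and is independent of all but $O(1)$ others. By Chebyshev's inequality, $\varphi_J=o(1)$ with high probability. The cuts therefore imply $\varphi<\theta_0$.

By (5), the resulting bound is at least $-\theta_0\omega/4-o(\omega)$. Since $z_{\rm BOXQP}\le0$, any $\theta_0<\epsilon$ proves the theorem. □

As $\theta_0$ was arbitrary, the proof also shows that $|z_{\rm BOXQP}|=o(\omega)$ with high probability. Consequently, a relaxation that contains a point with $\varphi\ge\rho$ leaves at least a fraction $\rho-o(1)$ of the gap open.

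### 4.2 Points that survive split cuts

We now return to the sparse formulation. We use a game in the style of the protection arguments of [7, 23].

A point $y\in P(E)$ is *fixed on* $H\subseteq N$ if $x_v\in\{0,1\}$ for all $v\in H$. The nodes and edges of $G-H$, and their coordinates, are then called *free*. On the face defined by these values of $x_v$, every other coordinate is an integral affine function of the free ones. We always update the other coordinates accordingly.

Let $t$ be a positive integer. A *round* starts from a point fixed on a set $H$ and has three moves.

1. An opponent selects at most $t$ free coordinates and changes each by at most $1/t$. Let $U$ be the set of at most $2t$ nodes that occur in these coordinates.
2. We write the resulting point as a convex combination, with positive weights, of points of $P(E)$ that are fixed on a set $H'\supseteq H\cup U$.
3. The opponent picks one of these points, and $H'$ replaces $H$.

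**Lemma 7** *If we can always complete $k$ rounds starting from $y\in P(E)$, then $y\in\mathrm{SC}^k(P(E))$.*

*Proof* We use induction on $k$. Let $D$ be an integral affine function. It suffices to write $y$ as a convex combination of points of $\mathrm{SC}^{k-1}(P(E))$ at which $D$ is an integer. Express $D$ on the current face in terms of the free coordinates.

If at most $t$ coefficients are nonzero, let the opponent select these coordinates without changing them. The points of our reply lie in the same face, and $D$ is an integer at each of them. By induction they belong to $\mathrm{SC}^{k-1}(P(E))$.

Otherwise, select $t$ coordinates with nonzero coefficients. Moving each by $1/t$ in the direction of its coefficient raises $D$ by at least one, and the opposite move lowers it by at least one. So $y$ is a convex combination of two points on this segment at which $D$ is an integer. Both are legal moves of the opponent. By induction and convexity, both belong to $\mathrm{SC}^{k-1}(P(E))$. □

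Let $e(S)$ denote the number of edges spanned by a node set $S$. We choose the fixed sets by minimizing a potential, as in [17].

**Lemma 8** *Let $\beta,\eta>0$, and suppose that $e(S)\le\beta|S|$ whenever $|S|\le s$. Let sets $U_1,\dots,U_k$ of at most $2t$ nodes be revealed one at a time, where $1\le k\le\eta s/(4t(\beta+\eta))$. Then we can respond with sets $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_k$ such that $U_j\subseteq H_j$, $|H_j|\le s/2$ and*

$$e(S)-e(H_j)\le(\beta+\eta)\,|S\setminus H_j|\qquad\text{for all }S\supseteq H_j\text{ with }|S|\le s.\tag{7}$$

*Proof* Let $f(S)=(\beta+\eta)|S|-e(S)$, so that $f(S)\ge\eta|S|$ whenever $|S|\le s$. Let $H_j$ minimize $f$ among the sets of at most $s$ nodes that contain $H_{j-1}\cup U_j$. Such sets exist because $s/2+2t\le s$. Minimality gives (7), and it also gives $f(H_j)\le f(H_{j-1})+2t(\beta+\eta)$. Hence $|H_j|\le2t(\beta+\eta)j/\eta\le s/2$. □

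To verify the hypothesis we use a union bound. If $\beta\ge1$ and $2\ell p\le1$, then the probability that some $\ell$ nodes of $G$ span at least $\beta\ell$ edges is at most

$$\big((\mathrm en/\ell)(2\ell p)^\beta\big)^\ell.\tag{8}$$

**Theorem 5** *For every fixed $\delta\in(0,1)$, with high probability $\lfloor n^{(1-\delta)/3}\rfloor$ rounds of all split cuts in the sparse formulation leave at least a fraction $(1-\delta)/700$ of the gap open.*

*Proof* Let $\beta=\eta=\lceil4/(1-\delta)\rceil$ and $s=n^{(1-\delta)/2}$. By (8), Lemma 8 applies with high probability.

By (7), a node outside $H_j$ has at most $2\beta$ neighbors in $H_j$. Also, if $H_{j-1}\subsetneq S\subseteq H_j$, then some node of $S\setminus H_{j-1}$ has at most $4\beta$ neighbors in $S$. Delete such nodes one at a time, starting from $S=H_j$. In round $j$, we fix the nodes of $H_j\setminus H_{j-1}$ in the reverse order of deletion. A free node then never has more than $M=4\beta$ fixed neighbors.

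Let $\gamma=1/(128M)$, $t=8/\gamma$ and $C_{uv}=X_{uv}-x_ux_v$. Start with $x_v=\frac12$ and $C_{uv}=-\gamma\operatorname{sgn}Q_{uv}$. We maintain $|x_v-\frac12|\le\frac14$ and $|C_{uv}|\le2\gamma$ on all free nodes and edges. These conditions imply the McCormick inequalities.

To fix a node $v$ at $b\in\{0,1\}$, put

$$h_u=\frac{C_{uv}(b-x_v)}{x_v(1-x_v)}$$

for its free neighbors $u$, and $h_u=0$ for the other free nodes. Add $h_u$ to $x_u$, and add $h_ux_w+x_uh_w$ to $X_{uw}$ on each remaining free edge. With weight $x_v$ for $b=1$ and $1-x_v$ for $b=0$, the two resulting points average to the old point.

We have $|h_u|\le8\gamma$, and $C_{uw}$ changes by $-h_uh_w$. Over the whole game, our moves therefore change a free $x_u$ by at most $8\gamma M=\frac1{16}$ and a free $C_{uw}$ by at most $64\gamma^2M=\gamma/2$. The opponent changes each of these quantities at most once while it is free, because $U$ is fixed in the same round. That change is at most $3/t=3\gamma/8$. So the two conditions are maintained.

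We can thus complete $\Omega(s)$ rounds. The starting point has $\varphi=4\gamma\ge(1-\delta)/640$, and Lemma 7 finishes the proof. □

### 4.3 Low density

For small $\delta$ we can keep $\varphi$ close to one. Fixing a node now affects a ball around it, as in [22], and we must limit how many of these balls contain any given node.

Let $L$ be a positive integer. When a free node $v$ is fixed, we say that it *touches* the other nodes within distance $L$ of $v$ in $G-H$, where $H$ is the set fixed before $v$. The next lemma is an online bound on the weak coloring number [18]. It uses a decomposition into long paths, as in [8].

**Lemma 9** *Let $\eta=1/(12L+10)$, $\beta=1+\eta$ and $s\ge4L$ in Lemma 8, and suppose that the graph has no cycle of length at most $2L+2$. Then each set $H_j\setminus H_{j-1}$ can be ordered so that, when the nodes are fixed in this order, every node is touched at most $M=(L+1)(2L+1)$ times in total.*

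*Proof* An *ear* of a set $S$ is a path with both ends in $S$ and with between 1 and $2L$ inner nodes, all outside $S$. Call $S$ *closed* if it has no ear. Adding an ear with $i$ inner nodes adds at least $i+1>(1+2\eta)i$ edges. By (7), every $H_j$ is therefore closed.

Let $S$ be closed with $H_{j-1}\subsetneq S\subseteq H_j$, and let $A=S\setminus H_{j-1}$. Degrees refer to the graph induced by $S$. We claim that $A$ contains a *piece*, by which we mean a single node of degree at most one or a path of $2L+1$ nodes of degree two.

Suppose that all degrees in $A$ are at least two, and let $e_1$ be the number of edges between $A$ and $H_{j-1}$. By (7),

$$\sum_{v\in A}(\deg v-2)+e_1\le4\eta|A|.$$

So at most $4\eta|A|$ nodes of $A$ have degree three or more, and their total degree plus $e_1$ is at most $12\eta|A|$. The other nodes of $A$ induce paths and cycles. A cycle is long enough to contain a piece. If there is no cycle, then there are at most $6\eta|A|$ paths, since two edges leave each of them. One of these paths has at least $(1-4\eta)/(6\eta)=2L+1$ nodes. This proves the claim.

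Deleting a piece leaves a closed set. Indeed, a new ear with an inner node outside $S$ would contain an ear of $S$. A new ear with all its inner nodes in the piece cannot pass through a node of degree at most one, and in a path piece it would have to use all $2L+1$ nodes.

Delete pieces until $H_{j-1}$ remains, and fix them in the reverse order. The fixed set is then closed after each piece. From a node $w$ outside a closed set, there is at most one path of length at most $L$ that meets the set exactly in its last node. Two such paths would form a short cycle or contain an ear.

If a piece that does not contain $w$ touches $w$, then this unique path to the enlarged set ends in the piece. The distance from $w$ to the fixed set has thus strictly decreased, to a value in $\{1,\dots,L\}$. This happens for at most $L$ pieces. Counting also the piece that contains $w$ gives the bound. □

A point of $P(E)$ assigns the distribution $p_v=(1-x_v,x_v)$ to each node. It assigns to each edge a $2\times2$ probability table $p_{uv}$ with marginals $p_u$ and $p_v$, whose entries are the four McCormick slacks. Call a table *$\Lambda$-regular* if its entries are positive and its *cross ratio*

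$$\frac{p_{uv}(0,0)\,p_{uv}(1,1)}{p_{uv}(0,1)\,p_{uv}(1,0)}$$

lies in $[1/\Lambda,\Lambda]$. Such a table satisfies

$$\frac1\Lambda\le\frac{p_{uv}(a,b)}{p_u(a)p_v(b)}\le\Lambda,\qquad\Big|\frac{p_{uv}(1,1)}{p_v(1)}-\frac{p_{uv}(1,0)}{p_v(0)}\Big|\le\kappa:=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.\tag{9}$$

For the first bound, compare each term of $p_u(a)p_v(b)=\sum_{a',b'}p_{uv}(a,b')p_{uv}(a',b)$ with $p_{uv}(a,b)p_{uv}(a',b')$. For the second, note that two probabilities whose odds differ by a factor of at most $\Lambda$ differ by at most $\kappa$.

**Lemma 10** *Suppose that $G-H$ has no cycle of length at most $2L+1$, and that $\tau:=\Lambda^2\kappa^{L-1}<1$. Let $y$ be fixed on $H$, with positive free marginals and $\Lambda$-regular free tables, and let $v\notin H$. Then $y$ is a convex combination of two points of $P(E)$ that are fixed on $H\cup\{v\}$ and have the following properties.*

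*(i) A free marginal changes only at a touched node, and each of its entries changes by a factor in $[1/\Lambda,\Lambda]$.*

*(ii) The free tables remain positive. The cross ratio of an edge changes only if one of its ends is touched, and then by a factor of at most $\big(\frac{1+\tau}{1-\tau}\big)^2$ in either direction.*

*Proof* The ball of radius $L$ around $v$ in $G-H$ induces a tree $T$, which we root at $v$. Draw a random vector $\chi\in\{0,1\}^T$ by drawing $\chi_v$ from $p_v$ and then each child from its parent according to their table. For $b\in\{0,1\}$, define the new marginals and tables on $T$ by conditioning on $\chi_v=b$. For $u\ne v$, let

$$r_u(a)=\frac{\Pr(\chi_v=b\mid\chi_u=a)}{\Pr(\chi_v=b)}.$$

The new marginal at $u$ is $r_u(a)p_u(a)$. The new table between $u$ and a child $w$ is $r_u(a)p_{uw}(a,a')$, which has the old cross ratio.

By (9), the values of $r_u$ lie in $[1/\Lambda,\Lambda]$ when $u$ is a child of $v$. Further down the tree,

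$$r_w(a')=\sum_a\Pr(\chi_u=a\mid\chi_w=a')\,r_u(a).$$

So all values stay in this interval, which proves (i). By (9), the difference $|r_u(1)-r_u(0)|$ shrinks by a factor $\kappa$ at each level. As $r_u$ has mean one under $p_u$, we obtain $|r_u(a)-1|\le\Lambda\kappa^{L-1}$ at depth $L$.

If a free edge joins $u\in T$ to $w\notin T$, then $u$ has depth $L$. Give this edge the table

$$p_{uw}(a,a')+(r_u(a)-1)\,p_u(a)\,p_w(a').$$

Its marginals are $r_up_u$ and $p_w$. By (9), each entry has changed by a factor in $[1-\tau,1+\tau]$. Leave all other free coordinates unchanged. This proves (ii).

Finally, average over $b$ with weights $p_v(b)$. This restores the distribution on $T$ and turns each $r_u(a)$ into one, so it returns $y$. □

**Theorem 6** *For every $\epsilon\in(0,1)$ there is $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$, with high probability $\lfloor n^{1-\epsilon}\rfloor$ rounds of all split cuts in the sparse formulation close at most a fraction $\epsilon$ of the gap.*

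*Proof* Let $\rho=1-\epsilon/2$, $\Lambda_0=\big(\frac{1+\rho}{1-\rho}\big)^2$ and $\Lambda=4\Lambda_0$. The number $\tau$ in Lemma 10 decreases exponentially in $L$, whereas the number $M$ in Lemma 9 grows quadratically. We can therefore choose $L$ so that $\tau<1$ and

$$\Big(\frac{1+\tau}{1-\tau}\Big)^{4M}\le2.\tag{10}$$

Take $\eta$ and $\beta$ as in Lemma 9, and put

$$\pi=\tfrac14\Lambda^{-2M-1},\qquad t=\lceil30/\pi\rceil,\qquad\delta_0=\epsilon\eta/6,\qquad s=n^{1-\epsilon/2}.$$

For $\ell\le s$ we have $(\ell/n)^\eta\le d^{-3}$, so (8) is at most $(4\mathrm e/d)^\ell$. Thus the hypothesis of Lemma 8 holds with high probability.

Let $N_0$ be the set of nodes on cycles of length at most $2L+2$. Its expected size is $O(d^{2L+2})=O(n^{\epsilon/2})$. With high probability, the edges that meet $N_0$ therefore have total weight $o(\omega)$. Set $x=0$ on $N_0$ and play on the graph $G-N_0$. Start with $x_v=\frac12$ and $Z_{uv}=-\rho\operatorname{sgn}Q_{uv}$ on the free nodes and edges. This point has $\varphi=\rho-o(1)$, and its free tables are $\Lambda_0$-regular.

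In each round, choose the next fixed set by Lemma 8. Fix its new nodes one at a time by Lemma 10, in the order given by Lemma 9. We show by induction that the free tables remain $\Lambda$-regular, so that this is always possible.

Each node is touched at most $M$ times. By (10), our moves change the cross ratio of a free edge by a total factor of at most two. At the start of a round, the opponent has not changed any marginal or table that is still free, because all nodes selected earlier are now fixed. The entries of the free marginals are then at least $\frac12\Lambda^{-M}$, and by (9) the entries of the free tables are at least $\pi$.

The opponent's move changes each table entry by at most $3/t\le\pi/10$. It keeps the marginals positive and changes each cross ratio by a factor of at most $(11/9)^2<2$. All free cross ratios thus stay between $1/(4\Lambda_0)$ and $4\Lambda_0=\Lambda$, as required.

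We can therefore complete $\Omega(s)$ rounds, which exceeds $n^{1-\epsilon}$ for large $n$. By Lemma 7, the fraction of the gap closed is at most $1-\rho+o(1)\le\epsilon$. □

The number of rounds in Theorem 6 is nearly the largest possible, since $n$ rounds of split cuts give the Boolean Quadric Polytope itself.

## 5 Conclusions

The equivalence of the sparse and dense formulations is special to the first CG closure. From the second round on, a linear number of zero-cost products can shorten a branch-and-cut proof exponentially. On random instances of low polynomial density, such products reduce the number of rounds needed to close most of the gap from nearly $n$ to a constant. With all products present, and with copies for positive diagonal terms, polynomially many 0-½ cuts approximate the SDP bound.

These results are asymptotic, and the constants in Sect. 4 are large. They do not predict running times on the test instances of [4], which have constant density. It remains open whether sparse proofs of unrestricted rank must have exponential size on random instances.
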